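\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Ptwo}{\mathcal{P}_2}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator*{\argmin}{arg\,min}

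\title[A short proof of convergence for a continuous model of deep learning]{A short proof of convergence for a continuous model of deep~learning via Hamiltonian minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Isobe's theorem that the training dynamics of a continuous-depth mean-field network with $L^2$-regularization converge to a single critical point.
The analyticity, growth, and parameter-Hessian assumptions are unchanged, while the initial datum no longer needs bounded support or any regularity in depth.
We compare a parameter law with the continuous control that minimizes its Hamiltonian at each layer.
The distance between the two is comparable to the metric slope, and this leads to both a Palais--Smale condition and a \L{}ojasiewicz--Simon inequality.
The argument uses no Wasserstein differential calculus, no representation of the flow, and no second variation of the objective.
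\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
A basic question about the training of a deep neural network is whether its parameters settle down.
For infinitely deep and wide residual networks, training is modeled by a gradient flow on a space of depth-dependent probability measures.
The objective is nonconvex and the space is not locally compact, so the decrease of the objective does not by itself answer the question.

Isobe \cite[Theorem 1.1]{Isobe} proved convergence to a critical point for analytic networks with a fixed $L^2$-regularization, under a condition on the parameter Hessian and for initial data with bounded support and Sobolev regularity in depth.
That proof has two main parts.
The first represents the flow by characteristics and propagates the regularity of the initial datum, which makes the orbit relatively compact.
The second proves a \L{}ojasiewicz--Simon inequality for a lift of the objective to random variables, whose gradient fails to be continuously differentiable.

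In this paper, we replace both parts by estimates on one map, which sends a parameter law to the minimizer of its Hamiltonian.
These estimates do not involve the training time.
The flow enters only in the last step, through the inequality that defines it, and the assumption on the initial datum becomes unnecessary.

\subsection{Model and training dynamics}
The setting is that of \cite{Isobe}.
Let $I=[0,1]$, let $\Y\subset\R^d$ be a compact set of labels, and let the data distribution $\mu_0$ be a probability measure on $\R^d\times\Y$ with compact support $S$.
The parameter space $\M\coloneqq L^2(I;\Ptwo(\R^m))$ consists of the measurable families $\eta=(\eta_t)_{t\in I}$ of probability measures with $\int_0^1\int|\theta|^2\dd\eta_t\dd t<\infty$, up to equality for a.e.~$t$.
Its metric is
\[
    W(\eta,\zeta)\coloneqq\Bigl(\int_0^1W_2(\eta_t,\zeta_t)^2\dd t\Bigr)^{1/2},
\]
where $W_2$ is the quadratic Wasserstein distance.
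We write $0$ for the constant family $\delta_0$ and set $\Dcal_R\coloneqq\{\eta\in\M\mid W(\eta,0)\le R\}$.

For a network $v\colon\R^d\times\R^m\to\R^d$, put $v_{\eta_t}(x)\coloneqq\int v(x,\theta)\dd\eta_t(\theta)$.
Let $X^\eta_{s,t}$ be the flow of $\dot x=v_{\eta_t}(x)$ from depth $s$ to depth $t$, and call $X_t^\eta\coloneqq X_{0,t}^\eta$ the state.
For a loss $\ell\colon\R^d\times\Y\to\R$ and $\epsilon>0$, the objective is
\[
    J(\eta)\coloneqq L(\eta)+\frac\epsilon2\int_0^1\!\!\int_{\R^m}|\theta|^2\dd\eta_t\dd t,
    \qquad
    L(\eta)\coloneqq\int_S\ell(X_1^\eta(x),y)\dd\mu_0(x,y).
\]
A training trajectory is a curve of maximal slope $\tau\mapsto\eta(\tau)$ for $J$, and a critical point is a zero of the metric slope $|\partial J|$.
Both notions are recalled in \S\ref{subsec:flow}.

\subsection{Main results and assumptions}
We prove the following theorem, whose assumptions are listed after it.

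\begin{theorem}[Convergence from arbitrary initial data]\label{thm:main}
Let $\eta(\bullet)\colon[0,+\infty)\to\M$ be a curve of maximal slope for $J$ starting from any $\eta_0\in\M$.
Under Assumption~\ref{ass:analytic}, and Assumption~\ref{ass:hessian} with $E=J(\eta_0)$, the curve converges in $\M$ to a critical point $\eta^\ast$ of $J$ as $\tau\to+\infty$.
Moreover, $\eta^\ast_t=\delta_{u^\ast(t)}$ for a Lipschitz function $u^\ast\colon I\to\R^m$.
\end{theorem}

\begin{remark}\label{rem:rate}
The proof also gives the rates in \cite{Isobe}.
If $\alpha$ is the exponent of Theorem~\ref{thm:LS} at $\eta^\ast$, then $W(\eta(\tau),\eta^\ast)$ is $O(\tau^{-\alpha/(1-2\alpha)})$ for $\alpha<1/2$ and decays exponentially for $\alpha=1/2$.
\end{remark}

Below, $|\bullet|$ denotes the Euclidean norm of a vector or the operator norm of a multilinear map.

\begin{assumption}[Analyticity and growth]\label{ass:analytic}
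The loss $\ell$ is continuous with at most quadratic growth in $x$, and $L\ge0$ on $\M$.
Each compact subset of $\R^d$ has a neighborhood $O\subset\C^d$ such that $\ell$ has a continuous extension to $O\times\Y$ that is holomorphic in $x$.
The network $v$ is real-analytic and, for some constants $C_0,C_x>0$, $C_{\theta\theta}\ge0$, and $p\in[0,2)$,
\begin{align}
    |D_\theta^jv(x,\theta)|&\le C_0(1+|\theta|^{(p-j)_+})(1+|x|)&&(j=0,1),\label{eq:A1}\\
    |D_x^iD_\theta^jv(x,\theta)|&\le C_x(1+|\theta|^{2-j})(1+|x|)^j&&(i\ge1,\ i+j\le2),\label{eq:A2}\\
    |D_\theta^2v(x,\theta)|&\le C_{\theta\theta}(1+|x|^2).\label{eq:A3}
\end{align}
\end{assumption}

With $\varphi_t^\eta(x,y)\coloneqq\ell(X_{t,1}^\eta(x),y)$, define the costate and the Hamiltonian by
\begin{equation}\label{eq:H}
    P_t^\eta(x,y)\coloneqq(\nabla_x\varphi_t^\eta)(X_t^\eta(x),y),
    \qquad
    H_t^\eta(\theta)\coloneqq\frac\epsilon2|\theta|^2+\int_SP_t^\eta\cdot v(X_t^\eta,\theta)\dd\mu_0.
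\end{equation}

\begin{assumption}[Parameter-Hessian condition at level $E$]\label{ass:hessian}
For $R_E\coloneqq\sqrt{2E/\epsilon}+1$,
\[
    a\coloneqq\epsilon-C_{\theta\theta}\sup_{\eta\in\Dcal_{R_E}}\,\sup_{t\in I}\int_S|P_t^\eta|\,(1+|X_t^\eta|^2)\dd\mu_0>0.
\]
\end{assumption}

These are Assumptions 1.3 and 1.5 of \cite{Isobe}; there the last integral is written against the push-forward of $\mu_0$ by $(x,y)\mapsto(X_t^\eta(x),y)$.
Thus Theorem~\ref{thm:main} contains \cite[Theorem 1.1]{Isobe}, which requires in addition that $\eta_0\in W^{1,2}(I;\Ptwo(D))$ for a bounded set $D$.

\subsection{Proof strategy: minimizing the Hamiltonian}
Assumption~\ref{ass:hessian} makes $H_t^\eta$ strongly convex.
Let $T\eta(t)$ be its minimizer, regard the function $T\eta$ as a family of Dirac masses, and set $\rho(\eta)\coloneqq W(\eta,T\eta)$.
Moving every parameter straight toward $T\eta(t)$ shows that
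\[
    \rho(\eta)\le\frac2a\,|\partial J|(\eta).
\]
Furthermore, $T$ is smoothing: it is Lipschitz from $W$ to the supremum norm, and it sends bounded controls to Lipschitz ones.
Hence a law with small slope, however rough, is close to a compact set of continuous controls, and the flow has a limit point.

Near that point, the values of $T\eta$ at finitely many layers select a control within distance $O(\rho(\eta))$ of $\eta$ from a finite-dimensional analytic family.
Replacing $\eta$ by this control changes $J$ by only $O(\rho(\eta)^2)$, so the classical \L{}ojasiewicz inequality on the family extends to a full neighborhood in $\M$.
Apart from elementary analysis, we use only that inequality and the analytic implicit function theorem, both stated in \S\ref{subsec:tools}.

\subsection{Related work}\leavevmode

\paragraph{\emph{Convergence for continuous-depth models}}
The theorem, and the plan of proving it by a gradient inequality for the slope, are due to Isobe \cite{Isobe}.
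We also take from that paper the observation that the Hamiltonian is strongly convex \cite[Remark 3.5]{Isobe} and the Volterra argument for the analyticity of the state and costate \cite[Proposition 5.8]{Isobe}.
Both are proved below, and no result of \cite{Isobe} is assumed.
We do not need its lifting, semiconvexity along generalized geodesics, superposition principle, orbit estimates, second-variation operator, or inversion in two topologies.
Local Polyak--\L{}ojasiewicz inequalities for related objectives are proved by Barboni, Peyr\'e, and Vialard \cite{BPV} without regularization and by Daudin and Delarue \cite{DD} with entropic regularization.

\paragraph{\emph{Hamiltonian minimization}}
On ordinary controls, $T$ is one step of the method of successive approximations of Krylov and Chernous'ko \cite{KC}.
Li, Chen, Tai, and E \cite{LCTE} apply this method to deep learning, and Smith and Bullo \cite{SB} study when it is a contraction, a property not needed here.
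Lemma~\ref{lem:increment} is a measure-valued form of the classical increment formula; see Rozonoer \cite{Roz} and \cite[Lemma 2]{LCTE}.
The comparison of $\eta$ with $T\eta$ is analogous to the use of the proximal Gibbs distribution for mean-field Langevin dynamics \cite{NWS}.

\paragraph{\emph{\L{}ojasiewicz--Simon inequalities}}
Reduction to finite dimensions by a finite-rank correction goes back to Simon \cite{Simon}; see \cite{FM} for abstract versions and \cite{FIP} for the nonsmooth version adapted in \cite{Isobe}.
Such inequalities appear in optimal control in \cite{BS,Sca}.
We follow Simon's scheme, applying it to $\Id-T$ in place of the gradient, with interpolation in place of a spectral projection.
The final passage from the inequality to convergence is \L{}ojasiewicz's length argument, developed for metric spaces in \cite{HM}.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} contains definitions and Gronwall estimates.
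Sections~\ref{sec:slope} and~\ref{sec:PS} relate the slope to $T$ and deduce compactness.
Section~\ref{sec:LS} establishes the gradient inequality and Theorem~\ref{thm:main}, and Section~\ref{sec:examples} comments on their scope.

\section{Metric framework and first-order estimates}\label{sec:prelim}
Assumption~\ref{ass:analytic} is in force throughout.

\paragraph{\emph{Notation}}
Let $V\coloneqq C(I;\R^m)$, with the supremum norm $\|\bullet\|_\infty$.
We identify a control $u\in V$ with $(\delta_{u(t)})_{t\in I}\in\M$, so that
\[
    W(u,w)=\|u-w\|_{L^2(I)}\le\|u-w\|_\infty,
    \qquad
    W(\eta,u)^2=\int_0^1\!\!\int|\theta-u(t)|^2\dd\eta_t\dd t.
\]
We regard $X^\eta$ and $P^\eta$ as functions on $I\times S$, and put $k_t^\eta\coloneqq1+\int|\theta|^2\dd\eta_t$.
Constants $C$ may change from line to line.
They depend only on the model and on the radius $R$ of the ball under consideration, and in Section~\ref{sec:LS} also on a fixed critical point.

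\subsection{Gradient flow on metric spaces}\label{subsec:flow}
As in \cite[Chapter 1]{AGS}, the slope of $J$ is
\[
    |\partial J|(\eta)\coloneqq\limsup_{\zeta\to\eta}\frac{(J(\eta)-J(\zeta))_+}{W(\eta,\zeta)}.
\]
A locally absolutely continuous curve has a metric derivative $|\dot\eta|$ a.e., and $W(\eta(\sigma),\eta(\tau))\le\int_\sigma^\tau|\dot\eta|$.
A curve of maximal slope is a continuous curve on $[0,+\infty)$, locally absolutely continuous on $(0,+\infty)$, along which $J$ is nonincreasing and
\begin{equation}\label{eq:EDI}
    -\frac{\mathrm d}{\mathrm d\tau}J(\eta(\tau))\ge\frac12|\dot\eta|(\tau)^2+\frac12|\partial J|(\eta(\tau))^2
    \quad\text{for a.e.~}\tau>0.
\end{equation}
In \cite[Definition 1.3.2]{AGS}, $J(\eta(\bullet))$ may first be modified on a null set.
This makes no difference here, since $J$ is continuous by Lemma~\ref{lem:state}.

\subsection{Probability measures}
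The following estimate is all that we need from optimal transport.

\begin{lemma}[Integrals of functions with quadratic growth]\label{lem:coupling}
Let $f\in C^1(\R^m;\R^n)$ satisfy $|Df(\theta)|\le c_0+c_1|\theta-\theta_0|$ with $c_0,c_1\ge0$.
Then, for $\nu,\nu'\in\Ptwo(\R^m)$,
\[
    \Bigl|\int f\dd(\nu'-\nu)\Bigr|\le W_2(\nu,\nu')\bigl(c_0+c_1W_2(\nu,\delta_{\theta_0})+c_1W_2(\nu,\nu')\bigr).
\]
\end{lemma}
\begin{proof}
Integrate $|f(\theta')-f(\theta)|\le|\theta'-\theta|\,(c_0+c_1|\theta-\theta_0|+c_1|\theta'-\theta|)$ against an optimal plan and apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{The state, the costate, and the increment formula}
By \eqref{eq:A1} and \eqref{eq:A2},
\begin{equation}\label{eq:field}
    |v_{\eta_t}(x)|\le Ck_t^\eta(1+|x|),
    \qquad
    |Dv_{\eta_t}(x)|+|D^2v_{\eta_t}(x)|\le Ck_t^\eta.
\end{equation}
Since $k^\eta\in L^1(I)$, the flow is well defined and $C^1$ in $x$, and $DX_t^\eta$ is the fundamental matrix of $\dot z=Dv_{\eta_t}(X_t^\eta)z$.
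Differentiating $\varphi_t^\eta(X_t^\eta(x),y)=\ell(X_1^\eta(x),y)$ in $x$ shows that $(DX_t^\eta)^\top P_t^\eta$ is independent of $t$.
Hence $P^\eta$ solves the adjoint equation
\begin{equation}\label{eq:adjoint}
    \partial_tP_t^\eta=-Dv_{\eta_t}(X_t^\eta)^\top P_t^\eta,
    \qquad
    P_1^\eta=\nabla_x\ell(X_1^\eta,y).
\end{equation}
By Cauchy's formula, the $x$-derivatives of $\ell$ are jointly continuous in $(x,y)$.
In particular, $P^\eta$, like $X^\eta$, is continuous on $I\times S$.

\begin{lemma}[Stability of the state and costate]\label{lem:state}
For $R>0$ and $\eta,\zeta\in\Dcal_R$,
\begin{gather}
    \|X^\eta\|_\infty+\|P^\eta\|_\infty\le C,
    \qquad
    |\partial_tX_t^\eta|+|\partial_tP_t^\eta|\le Ck_t^\eta,\label{eq:bounds}\\
    \|X^\zeta-X^\eta\|_\infty+\|P^\zeta-P^\eta\|_\infty\le CW(\eta,\zeta).\label{eq:stability}
\end{gather}
In particular, $J$ is continuous on $\M$.
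\end{lemma}
\begin{proof}
As $\int_0^1k_t^\eta\dd t\le1+R^2$, the bounds \eqref{eq:bounds} follow from \eqref{eq:field}, \eqref{eq:adjoint}, and Gronwall's inequality.
Let $B\subset\R^d$ be a closed ball, depending only on $R$, that contains all these states, and set
\[
    \beta_t\coloneqq\sup_B\bigl(|v_{\zeta_t}-v_{\eta_t}|+|Dv_{\zeta_t}-Dv_{\eta_t}|\bigr).
\]
For $x\in B$ we have $|D_\theta v|+|D_\theta D_xv|\le C(1+|\theta|)$.
Lemma~\ref{lem:coupling} with $\theta_0=0$ and the Cauchy--Schwarz inequality in $t$ therefore give
\begin{equation}\label{eq:beta}
    \int_0^1\beta_t\dd t\le CW(\eta,\zeta)\bigl(1+W(\eta,0)+W(\eta,\zeta)\bigr)\le CW(\eta,\zeta).
\end{equation}
The differences $Z\coloneqq X^\zeta-X^\eta$ and $Q\coloneqq P^\zeta-P^\eta$ satisfy $Z_0=0$, $|Q_1|\le C|Z_1|$, and
\[
    |\partial_tZ_t|\le Ck_t^\eta|Z_t|+\beta_t,
    \qquad
    |\partial_tQ_t|\le Ck_t^\eta(|Q_t|+|Z_t|)+C\beta_t.
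\]
Gronwall's inequality, forward for $Z$ and then backward for $Q$, yields \eqref{eq:stability}.
Thus $L$ is Lipschitz on every $\Dcal_R$, and $J=L+\frac\epsilon2W(\bullet,0)^2$ is continuous.
\end{proof}

\begin{lemma}[Increment formula]\label{lem:increment}
For $R>0$ and $\eta,\zeta\in\Dcal_R$,
\[
    \Bigl|J(\zeta)-J(\eta)-\int_0^1\!\!\int H_t^\eta\dd(\zeta_t-\eta_t)\dd t\Bigr|\le CW(\eta,\zeta)^2.
\]
\end{lemma}
\begin{proof}
Keep $Z$ and $\beta$ from the preceding proof, and write $X=X^\eta$ and $P=P^\eta$.
By \eqref{eq:adjoint},
\begin{align*}
    \partial_t(P\cdot Z)
    &=P\cdot(v_{\zeta_t}-v_{\eta_t})(X+Z)+P\cdot\bigl(v_{\eta_t}(X+Z)-v_{\eta_t}(X)-Dv_{\eta_t}(X)Z\bigr)\\
    &=P\cdot(v_{\zeta_t}-v_{\eta_t})(X)+O\bigl(\beta_t|Z|+k_t^\eta|Z|^2\bigr).
\end{align*}
Also, $Z_0=0$ and $\ell(X_1+Z_1,y)-\ell(X_1,y)=P_1\cdot Z_1+O(|Z_1|^2)$.
Integrating over $I\times S$ and using \eqref{eq:stability} and \eqref{eq:beta}, we obtain
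\[
    L(\zeta)-L(\eta)=\int_0^1\!\!\int_SP_t\cdot(v_{\zeta_t}-v_{\eta_t})(X_t)\dd\mu_0\dd t+O\bigl(W(\eta,\zeta)^2\bigr).
\]
Adding the difference of the regularization terms proves the claim.
\end{proof}

\section{The slope and the Hamiltonian minimizer}\label{sec:slope}
From now on, we fix a level $E$ at which Assumption~\ref{ass:hessian} holds, put $R\coloneqq R_E$, and work in the open ball $\Ucal\coloneqq\{\eta\in\M\mid W(\eta,0)<R\}$.
Since $L\ge0$, we have $\{J\le E\}\subset\Dcal_{R-1}\subset\Ucal$.

For $\eta\in\Ucal$ and $t\in I$, \eqref{eq:A3} and \eqref{eq:H} give $|\nabla^2H_t^\eta-\epsilon\Id|\le\epsilon-a$, so that
\begin{equation}\label{eq:convex}
    a\Id\preceq\nabla^2H_t^\eta\preceq2\epsilon\Id\quad\text{on }\R^m.
\end{equation}
We may therefore define
\[
    T\eta(t)\coloneqq\argmin_{\theta\in\R^m}H_t^\eta(\theta),
    \qquad
    \rho(\eta)\coloneqq W(\eta,T\eta).
\]

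\begin{lemma}[Smoothing]\label{lem:T}
The map $T$ sends $\Ucal$ into a bounded subset of $V$, and
\begin{align}
    \|T\eta-T\zeta\|_\infty&\le CW(\eta,\zeta)&&(\eta,\zeta\in\Ucal),\label{eq:TLip}\\
    \Lip(Tu)&\le C(1+\|u\|_\infty^2)&&(u\in V\cap\Ucal),\label{eq:Tdepth}
\end{align}
where $\Lip$ is the Lipschitz constant in $t$.
\end{lemma}
\begin{proof}
By \eqref{eq:convex}, for every $\theta\in\R^m$,
\[
    a|\theta-T\eta(t)|\le|\nabla H_t^\eta(\theta)|,
    \qquad\text{where}\quad
    \nabla H_t^\eta(\theta)=\epsilon\theta+\int_SD_\theta v(X_t^\eta,\theta)^\top P_t^\eta\dd\mu_0.
\]
The choice $\theta=0$ gives $|T\eta(t)|\le C$ by \eqref{eq:bounds}.
Next choose $\theta=T\zeta(s)$, which is bounded and satisfies $\nabla H_s^\zeta(\theta)=0$.
Since $D_\theta v$ is Lipschitz on bounded sets, Lemma~\ref{lem:state} gives
\begin{align*}
    a|T\zeta(s)-T\eta(t)|
    &\le|\nabla H_t^\eta(\theta)-\nabla H_s^\zeta(\theta)|\\
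    &\le C\sup_S\bigl(|X_t^\eta-X_s^\zeta|+|P_t^\eta-P_s^\zeta|\bigr)
    \le CW(\eta,\zeta)+C\Bigl|\int_s^tk_r^\eta\dd r\Bigr|.
\end{align*}
Taking $\zeta=\eta$ proves the continuity of $T\eta$ and \eqref{eq:Tdepth}, and taking $s=t$ proves \eqref{eq:TLip}.
\end{proof}

By \eqref{eq:TLip}, the function $\rho$ is Lipschitz on $\Ucal$, and
\begin{equation}\label{eq:almostfixed}
    \|u-Tu\|_\infty\le C\rho(\eta)
    \quad\text{whenever }\eta\in\Ucal\text{ and }u=T\eta\in\Ucal.
\end{equation}
The next proposition allows us to work with $\rho$ in place of the slope.

\begin{proposition}[Comparison with the slope]\label{prop:slope}
For $\eta,\zeta\in\Ucal$,
\begin{gather}
    |J(\zeta)-J(\eta)|\le CW(\eta,\zeta)\bigl(\rho(\eta)+W(\eta,\zeta)\bigr),\label{eq:Jdiff}\\
    \frac a2\,\rho(\eta)\le|\partial J|(\eta)\le C\rho(\eta).\label{eq:slope}
\end{gather}
In particular, the critical points of $J$ in $\Ucal$ are exactly the controls $u\in V\cap\Ucal$ with $Tu=u$, and they are Lipschitz in $t$.
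\end{proposition}
\begin{proof}
Put $u\coloneqq T\eta$.
By \eqref{eq:convex}, $|\nabla H_t^\eta(\theta)|\le2\epsilon|\theta-u(t)|$.
Apply Lemma~\ref{lem:coupling} to $H_t^\eta$ with $c_0=0$ and $\theta_0=u(t)$, and integrate in $t$ using the Cauchy--Schwarz inequality.
Together with Lemma~\ref{lem:increment}, this proves \eqref{eq:Jdiff} and hence the upper bound in \eqref{eq:slope}.

For the lower bound, assume $\rho(\eta)>0$.
Let $\zeta_t^s$ be the image of $\eta_t$ under $\theta\mapsto(1-s)\theta+su(t)$, where $0<s<1$.
Then $W(\eta,\zeta^s)\le s\rho(\eta)$, so $\zeta^s\in\Ucal$ for small $s$.
By \eqref{eq:convex},
\[
    H_t^\eta(\theta)-H_t^\eta\bigl((1-s)\theta+su(t)\bigr)
    \ge s\bigl(H_t^\eta(\theta)-H_t^\eta(u(t))\bigr)
    \ge\frac{sa}2|\theta-u(t)|^2.
\]
Lemma~\ref{lem:increment} now gives $J(\eta)-J(\zeta^s)\ge(a/2-Cs)\,s\rho(\eta)^2$, which is positive for small $s$.
Dividing by $W(\eta,\zeta^s)\le s\rho(\eta)$ and letting $s\to0$ proves the lower bound.
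The last assertion follows from \eqref{eq:slope} and \eqref{eq:Tdepth}.
\end{proof}

\section{Compactness of almost critical sequences}\label{sec:PS}
The convergence argument needs only one limit point of the orbit.
It is therefore enough to have compactness along sequences on which the slope tends to zero.

\begin{proposition}[Palais--Smale condition]\label{prop:PS}
If $J(\eta^n)\le E$ and $|\partial J|(\eta^n)\to0$, then a subsequence of $(\eta^n)$ converges in $\M$ to a critical point $u^\ast\in V$ with $J(u^\ast)\le E$.
\end{proposition}
\begin{proof}
Put $u_n\coloneqq T\eta^n$.
By \eqref{eq:slope}, $W(\eta^n,u_n)=\rho(\eta^n)\to0$.
As $\eta^n\in\Dcal_{R-1}$, we have $u_n\in\Ucal$ for large $n$.
By Lemma~\ref{lem:T}, the $u_n$ are uniformly bounded, and the $Tu_n$ are uniformly bounded and uniformly Lipschitz.
The Arzel\`a--Ascoli theorem gives a subsequence with $Tu_n\to u^\ast$ in $V$.
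Then $u_n\to u^\ast$ in $V$ by \eqref{eq:almostfixed}, and so $\eta^n\to u^\ast$ in $\M$.
By continuity, $J(u^\ast)\le E$ and $\rho(u^\ast)=0$, so $u^\ast$ is critical by \eqref{eq:slope}.
\end{proof}

\section{\texorpdfstring{\L{}ojasiewicz--Simon}{Lojasiewicz--Simon} inequality and long-time convergence}\label{sec:LS}
The remaining ingredient is the following inequality, first obtained in \cite[Theorem 5.1]{Isobe}.

\begin{theorem}[Gradient inequality]\label{thm:LS}
For every critical point $u^\ast\in\Ucal$ of $J$, there are $\alpha\in(0,1/2]$ and $C,r>0$ such that
\[
    |J(\eta)-J(u^\ast)|^{1-\alpha}\le C|\partial J|(\eta)
    \quad\text{for all }\eta\in\M\text{ with }W(\eta,u^\ast)<r.
\]
\end{theorem}

\subsection{Two classical theorems}\label{subsec:tools}
A map between open subsets of real Banach spaces is analytic if it is locally the sum of a normally convergent power series.
Compositions of analytic maps are analytic.
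We use the following two results.
\begin{enumerate}
\item \emph{Analytic implicit function theorem} \cite[\S4.5]{BT}.
Let $F$ be analytic near $(u_0,z_0)$, with $F(u_0,z_0)=0$ and $D_zF(u_0,z_0)$ an isomorphism.
Then the zeros of $F$ near $(u_0,z_0)$ form the graph of an analytic map $u\mapsto z(u)$ defined near $u_0$.
In particular, an analytic map whose derivative at a point is an isomorphism has an analytic local inverse there.
\item \emph{\L{}ojasiewicz inequality} \cite{Loj}; see also \cite[Theorem 1]{Feehan}.
Let $g$ be a real-valued analytic function near a point $\xi^\ast$ of a finite-dimensional normed space, with $Dg(\xi^\ast)=0$.
Then there are $\alpha\in(0,1/2]$ and $C>0$ such that $|g(\xi)-g(\xi^\ast)|^{1-\alpha}\le C\|Dg(\xi)\|$ for $\xi$ near $\xi^\ast$.
\end{enumerate}

\subsection{Analyticity on continuous controls}
Note that $V\cap\Ucal$ is an open subset of $V$.

\begin{proposition}[Analyticity]\label{prop:analytic}
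The maps $T\colon V\cap\Ucal\to V$ and $J\colon V\cap\Ucal\to\R$ are analytic.
\end{proposition}
\begin{proof}
Let $f$ be one of $v$, $D_xv$, $D_\theta v$, $\ell(\bullet,y)$, and $\nabla_x\ell(\bullet,y)$.
On a complex neighborhood of any compact set, $f$ has a bounded holomorphic extension, uniformly in $y$.
Hence, for a continuous function $h$ on $I\times S$, the Cauchy estimates give $\|D^jf(h)\|_\infty\le j!\,c^{j+1}$ for some $c=c(h)$, and $f(h+h')=\sum_jD^jf(h)[h',\dots,h']/j!$ when $\|h'\|_\infty$ is small.
Thus $h\mapsto f(h)$ is analytic for the supremum norm.

For $u\in V\cap\Ucal$, the triple $(X^u,P^u,Tu)$ is the only solution $(X,P,w)\in C(I\times S;\R^d)^2\times V$ of
\begin{align*}
    X_t-x-\int_0^tv(X_s,u(s))\dd s&=0,\\
    P_t-\nabla_x\ell(X_1,y)-\int_t^1D_xv(X_s,u(s))^\top P_s\dd s&=0,\\
    \epsilon w(t)+\int_SD_\theta v(X_t,w(t))^\top P_t\dd\mu_0&=0.
\end{align*}
The left-hand sides are analytic in $(u,X,P,w)$, being built from the maps above and bounded linear and bilinear operations.
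At the solution, their derivative in $(X,P,w)$ is block lower triangular.
The first two diagonal blocks have the form $\Id-K$, where $K$ is a Volterra operator with bounded kernel.
They are invertible because $\|K^j\|\le c^j/j!$ for some $c$.
The third block is multiplication by the continuous matrix function $t\mapsto\nabla^2H_t^u(Tu(t))$, which is invertible by \eqref{eq:convex}.
By the implicit function theorem, $(X^u,P^u,Tu)$ is analytic in $u$, and then so is $J(u)=\int_S\ell(X_1^u,y)\dd\mu_0+\frac\epsilon2\|u\|_{L^2}^2$.
\end{proof}

\subsection{Reduction to finitely many layers}
Let $\Pi\colon V\to V$ be piecewise affine interpolation at the layers $0,1/N,\dots,1$.
Its range $V_N$ is finite-dimensional, $\|\Pi\|\le1$, and $\|h-\Pi h\|_\infty\le\Lip(h)/N$.

\begin{proof}[Proof of Theorem~\ref{thm:LS}]
Recall from Proposition~\ref{prop:slope} that $u^\ast\in V$ and $Tu^\ast=u^\ast$.

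\textbf{Step 1 (choice of $N$).}
Since $T$ is Fr\'echet differentiable at $u^\ast$, we can fix $s>0$ such that, for all $\|h\|_\infty\le1$, the quotient $q_h\coloneqq(T(u^\ast+sh)-Tu^\ast)/s$ is defined and satisfies $\|DT(u^\ast)h-q_h\|_\infty\le1/4$.
By \eqref{eq:Tdepth}, the functions $q_h$ have a common Lipschitz constant $\Lambda$.
Fixing $N>2\Lambda$, we get
\[
    \|(\Id-\Pi)DT(u^\ast)\|\le\frac12+\frac\Lambda N<1.
\]

\textbf{Step 2 (a finite-dimensional family).}
Set $\Phi(u)\coloneqq u-(\Id-\Pi)Tu$ for $u\in V\cap\Ucal$, so that
\begin{equation}\label{eq:Phi}
    \Phi(u)-\Pi u=(\Id-\Pi)(u-Tu).
\end{equation}
In particular, $\xi^\ast\coloneqq\Phi(u^\ast)=\Pi u^\ast$ lies in $V_N$.
By Step 1, $D\Phi(u^\ast)$ is invertible.
Hence $\Phi$ maps a neighborhood of $u^\ast$ in $V\cap\Ucal$ bijectively onto a ball around $\xi^\ast$ in $V$, with an analytic and Lipschitz inverse $\Psi$.
The function $g(\xi)\coloneqq J(\Psi(\xi))$, for $\xi\in V_N$ near $\xi^\ast$, is analytic, and \eqref{eq:Jdiff} gives $\|Dg(\xi)\|\le C\rho(\Psi(\xi))$.
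Thus $Dg(\xi^\ast)=0$, and the \L{}ojasiewicz inequality yields $\alpha\in(0,1/2]$ with
\begin{equation}\label{eq:finite}
    |J(\Psi(\xi))-J(u^\ast)|^{1-\alpha}\le C\rho(\Psi(\xi))
    \quad\text{for }\xi\in V_N\text{ near }\xi^\ast.
\end{equation}

\textbf{Step 3 (passage to $\M$).}
Let $W(\eta,u^\ast)<r$, and put $u\coloneqq T\eta$ and $w\coloneqq\Psi(\Pi u)$.
By \eqref{eq:TLip}, $\|u-u^\ast\|_\infty\le Cr$.
So, for small $r$, these controls are defined and lie in $\Ucal$, we have $u=\Psi(\Phi(u))$, and \eqref{eq:finite} applies at $\xi=\Pi u$.
By \eqref{eq:Phi} and \eqref{eq:almostfixed},
\[
    \|u-w\|_\infty\le C\|\Phi(u)-\Pi u\|_\infty\le C\|u-Tu\|_\infty\le C\rho(\eta).
\]
Since $W(\eta,u)=\rho(\eta)$, it follows that $W(\eta,w)\le C\rho(\eta)$.
As $\rho$ is Lipschitz, we also have $\rho(w)\le C\rho(\eta)$.
Now \eqref{eq:Jdiff} and \eqref{eq:finite} give
\[
    |J(\eta)-J(u^\ast)|\le|J(\eta)-J(w)|+|J(w)-J(u^\ast)|\le C\rho(\eta)^2+C\rho(\eta)^{1/(1-\alpha)}.
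\]
The second term absorbs the first, because $1/(1-\alpha)\le2$ and $\rho$ is bounded on $\Ucal$.
We conclude by \eqref{eq:slope}.
\end{proof}

\subsection{Long-time convergence}
We now turn to the training trajectory.

\begin{proof}[Proof of Theorem~\ref{thm:main} and Remark~\ref{rem:rate}]
The function $J(\eta(\tau))$ is continuous and nonincreasing, with values in $[0,E]$.
Let $J_\infty$ be its limit and put $G(\tau)\coloneqq J(\eta(\tau))-J_\infty$.
Since $\int_0^\infty(-G')\le G(0)$, \eqref{eq:EDI} provides times $\tau_n\to\infty$ with $|\partial J|(\eta(\tau_n))\to0$.
By Proposition~\ref{prop:PS}, we may assume that $\eta(\tau_n)$ converges to a critical point $u^\ast$.
Then $J(u^\ast)=J_\infty$, and $u^\ast$ is Lipschitz by Proposition~\ref{prop:slope}.

Take $\alpha$, $C$, and $r$ from Theorem~\ref{thm:LS} at $u^\ast$, and let $\mathcal B$ be the open ball of radius $r$ around $u^\ast$ in $\M$.
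For a.e.~$\tau$ with $\eta(\tau)\in\mathcal B$ and $G(\tau)>0$, \eqref{eq:EDI} gives
\[
    -(G^\alpha)'=\alpha G^{\alpha-1}(-G')\ge\alpha G^{\alpha-1}|\partial J|(\eta)\,|\dot\eta|\ge\frac\alpha C|\dot\eta|.
\]
The set $\{G=0\}$ is empty or a half-line, on which $(G^\alpha)'$ and, by \eqref{eq:EDI}, $|\dot\eta|$ vanish a.e.
As $G^\alpha$ is nonnegative and nonincreasing, integration yields
\begin{equation}\label{eq:length}
    W(\eta(\sigma),\eta(\tau))\le\frac C\alpha G(\sigma)^\alpha
    \quad\text{whenever }0<\sigma<\tau\text{ and }\eta([\sigma,\tau))\subset\mathcal B.
\end{equation}
Choose $n$ with $W(\eta(\tau_n),u^\ast)+\frac C\alpha G(\tau_n)^\alpha<r$.
If the curve left $\mathcal B$ after $\tau_n$, then \eqref{eq:length} would give $W(\eta(\tau),u^\ast)<r$ at the first exit time $\tau$, a contradiction.
So \eqref{eq:length} holds for all $\tau>\sigma\ge\tau_n$.
Letting $\tau=\tau_j\to\infty$, we obtain
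\[
    W(\eta(\sigma),u^\ast)\le\frac C\alpha G(\sigma)^\alpha\longrightarrow0\quad\text{as }\sigma\to+\infty,
\]
which proves the theorem.

For the rates, we may assume that $G>0$ everywhere.
By \eqref{eq:EDI} and Theorem~\ref{thm:LS}, $-G'\ge G^{2-2\alpha}/(2C^2)$ a.e.\ after $\tau_n$.
Hence the nondecreasing function $G^{2\alpha-1}$, or $-\log G$ when $\alpha=1/2$, grows at least linearly.
The last display then gives Remark~\ref{rem:rate}.
\end{proof}

\section{Examples and limitations}\label{sec:examples}

\begin{example}[Rough initial data]
If $v$ is affine in $\theta$, we may take $C_{\theta\theta}=0$, so that $a=\epsilon$ at every level.
Under Assumption~\ref{ass:analytic}, every curve of maximal slope then converges.
This includes Gaussian initial laws and initial laws with jumps in depth, which \cite[Theorem 1.1]{Isobe} does not cover.
\end{example}

\begin{example}[The finite-dimensional case]
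Let $m=d$, $v(x,\theta)=\theta$, $\Y=\{0\}$, and $\mu_0=\delta_{(0,0)}$.
On constant controls, $J$ is the possibly nonconvex function $f(\theta)=\ell(\theta,0)+\frac\epsilon2|\theta|^2$.
Here $T\theta=-\nabla_x\ell(\theta,0)/\epsilon$ and $\rho(\theta)=|\nabla f(\theta)|/\epsilon$.
By \eqref{eq:slope}, Theorem~\ref{thm:LS} therefore contains the classical \L{}ojasiewicz inequality for such $f$.
\end{example}

Assumption~\ref{ass:hessian} enters the proof only through \eqref{eq:convex}, and \cite[Proposition 6.3]{Isobe} gives a nonconvergent flow for which it fails.
As in \cite{Isobe}, we do not claim that the limit minimizes $J$.
The existence and uniqueness of curves of maximal slope is a separate result \cite[Theorem 2.7]{Isobe}, which we neither use nor reprove, since Theorem~\ref{thm:main} applies to every such curve.

\end{document}
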